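# How shallow, non-linear autoencoders select their representation

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear autoencoder finds the principal subspace of its inputs, but its loss does not prefer any basis of that subspace. We prove that a sigmoidal autoencoder trained by plain gradient flow does select a basis, even though it becomes linear during training. For any bottleneck width and a broad class of input distributions, every trajectory that reaches the PCA error is asymptotically self-similar: the decoder grows as $t^{1/6}$, the encoder shrinks as $t^{-1/6}$, and the excess error decays as $t^{-2/3}$. The rescaled weights converge to a critical point of an explicit function of the first six moments of the data, and almost surely avoid its strict saddles. On Gaussian inputs with unequal leading variances, the network therefore almost never learns the principal components or a rotation of them. On non-Gaussian inputs it can separate independent sources, and we find the sharp threshold for this. For Gaussian inputs we also show that, from every initialisation, the loss converges to a critical value of the linear autoencoder, and that every suboptimal limit is unstable.

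## 1 Introduction

What do the individual neurons of an autoencoder learn? For a linear network with $K$ hidden neurons, the loss gives no answer. Its minimisers project onto the leading $K$ principal components, its other critical points are unstable, and it is invariant under every change of basis in the hidden layer (Baldi & Hornik, 1989). Singling out a basis has required an extra ingredient, such as a regulariser (Kunin et al., 2019; Bao et al., 2020).

A sigmoidal hidden layer cannot improve on the PCA error (Bourlard & Kamp, 1988). Refinetti & Goldt (2022) asked whether training reaches this error and which features it finds. Using equations from statistical physics, they argued that the network aligns with the principal subspace and then rescales its weights to use the linear part of the sigmoid. For one neuron they measured a rescaling exponent close to $1/6$. For several neurons they described the outcome as a rotation of the principal components. They also found that learning curves on images match those on Gaussian data with the same covariance.

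Rigorous work since then has left the selection of features open. Shevchenko et al. (2023) proved convergence for isotropic Gaussian inputs with unit-norm encoder rows, a constraint that excludes the rescaling. For losses definable in an o-minimal structure, Kranz et al. (2025) showed that the loss tends to a generalised critical value, which is optimal if the initial loss is low enough. Do et al. (2026) showed that the direction of the weights converges. These general theorems do not identify the critical values, the rates or the direction.

Here we identify all three. Our contributions are the following.

1. For Gaussian inputs and every initialisation, the non-linearity creates no new plateau on which training can end, and all suboptimal plateaus are unstable (Section 3.1).
2. For general inputs and every width, we prove the $1/6$ law and derive a variational principle for the representation (Sections 3.2 and 3.3).
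3. We find the threshold below which an unconstrained, unregularised autoencoder can separate independent sources (Section 4).
4. We show that on Gaussian inputs the principal components are unstable. Gaussian equivalence thus fails for the features (Section 4).

Complete proofs are in the appendices.

## 2 Setup

**Architecture.** The network has $K<D$ hidden neurons and output
$$f(x)=Vg(Wx)=\sum_{k=1}^K v_k\,g(\lambda_k),\qquad \lambda_k=w_k\cdot x .$$
The activation is $g(z)=\tanh z$ or the error function $g(z)=\int_0^z\exp(-u^2/2)\,du$. In both cases $g(z)=z-\beta z^3+\dots$, with $\beta=1/3$ and $1/6$ respectively, and no odd Taylor coefficient vanishes. A constant factor in $g$ can be removed by rescaling weights, inputs and time.

**Data model.** The input $x\in\mathbb R^D$ is centred, has a density, and has finite moments of all orders.

**Spectral properties of the inputs.** The covariance $\Omega$ has eigenvalues $\rho_1\ge\dots\ge\rho_D>0$, with $\rho_K>\rho_{K+1}$. The columns of $\Gamma\in\mathbb R^{D\times K}$ are orthonormal leading eigenvectors. We put $P=\Gamma\Gamma^\top$, $y=\Gamma^\top x$ and $\Lambda=\operatorname{diag}(\rho_1,\dots,\rho_K)$.

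**Training.** The weights $\theta=(V,W)$ follow
$$\dot\theta=-\nabla L(\theta),\qquad L=\tfrac12\mathbb E|x-f(x)|^2 .$$
This is the mean dynamics of online SGD, which the equations of Refinetti & Goldt (2022) express through order parameters. Solutions exist for all time because $\int|\dot\theta|^2\le L(\theta(0))$. The infimum of $L$ is $L_{\rm PCA}=\frac12\sum_{i>K}\rho_i$.

**Notation.** We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the $L^2$ norm under the input law, and $\circ$ for entrywise products. Powers of vectors are entrywise. The orthogonal projection $\mathcal P$ removes from a function its best linear approximation in $x$. Implicit constants may depend on $D$, $K$ and the input law, and, along a trajectory, on its initial condition.

## 3 Results

### 3.1 The non-linearity creates no new plateaus

The optimum lies at infinity, so the finite critical points do not tell us where training ends. Neurons might saturate, or merge while their decoder weights diverge and cancel. Our first theorem allows for all such behaviour.

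**Theorem 1.** *Let $x$ be Gaussian and $g$ the error function. For every initial condition:*

*(a) $L(\theta(t))$ converges to $\ell=\frac12\sum_{i\notin S}\rho_i$ for some set $S$ of at most $K$ indices.*

*(b) $|\theta(t)|\le t^{1/6+o(1)}$ and $L(\theta(t))-\ell\le t^{-2/3+o(1)}$.*

*(c) If $\ell>L_{\rm PCA}$, there are times $t_j\to\infty$ and weights $\theta_j$ with $|\theta_j-\theta(t_j)|\to0$ and $L(\theta_j)<\ell$.*

There are finitely many possible values of $\ell$. Hence, from every initialisation, finitely many suitably chosen perturbations of arbitrarily small total size bring the flow to the PCA error.

### 3.2 Rescaling the weights selects a basis

For an invertible $K\times K$ matrix $B$, define
$$U(B)=\frac{\beta^2}{2}\big\|\mathcal P\,B(B^{-1}y)^3\big\|^2,\qquad \mathcal E(B)=U(B)+\frac{|B|^2}{12}. \tag{1}$$
These rational functions depend on the data only through moments of order at most six.

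**Theorem 2.** *There is $\varepsilon_0>0$ such that, whenever the loss along a trajectory falls below $L_{\rm PCA}+\varepsilon_0$, there is a critical point $B$ of $\mathcal E$ with*
$$t^{-1/6}V\to\Gamma B,\qquad t^{1/6}W\to B^{-1}\Gamma^\top,\qquad t^{2/3}(L-L_{\rm PCA})\to\tfrac13\mathcal E(B)>0 .$$
*Moreover, for almost every initial condition, training on the inputs $\nu x$ reaches their PCA error for all sufficiently small amplitudes $\nu>0$.*

We say that the trajectory *selects* $B$. The first statement covers every trajectory that reaches the PCA error, with no assumption on the size or conditioning of its initial weights.

**Derivation: a sketch.** At $V=\Gamma A$ and $W=A^{-1}\Gamma^\top$ with $A$ large, the cubic term of $g$ leaves an excess error of about $U(A)$. This suggests $\dot A\approx-\nabla U(A)$. Since $U$ is homogeneous of degree $-4$, the matrix $B=t^{-1/6}A$ then obeys
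$$\frac{dB}{d\log t}\approx-\nabla\mathcal E(B).$$
So the non-linearity vanishes, but slowly enough to reorganise the basis completely. The main task in the proof is to show that a low loss forces the weights into this regime.

### 3.3 Training avoids the saddles of the selection energy

**Theorem 3.** *(a) Every strict local minimum of $\mathcal E$ is selected by a non-empty open set of initial conditions.*

*(b) The initial conditions that select a point where $\nabla^2\mathcal E$ has a negative eigenvalue form a Lebesgue null set.*

## 4 Representation learning on Gaussian and non-Gaussian data

**Independent sources.** Let $K\ge2$ and $y=\Lambda^{1/2}s$. The sources $s_1,\dots,s_K$ are i.i.d., symmetric and of unit variance, and $s$ is independent of $x-Px$. Put
$$a=\mathbb Es_1^6-(\mathbb Es_1^4)^2,\qquad b=\mathbb Es_1^4-1,\qquad B_0=(12\beta^2a)^{1/6}\Lambda^{1/2}.$$
A trajectory *separates the sources* if it selects a matrix $B$ for which each coordinate of $B^{-1}y$ is a multiple of a single source.

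**Theorem 4.** *(a) A non-empty open set of initial conditions separates the sources if*
$$\sqrt{\rho_1/\rho_K}+\sqrt{\rho_K/\rho_1}<1+\frac{3b}{a}. \tag{2}$$

*(b) Under the opposite strict inequality, only a null set does.*

*(c) If $\rho_1=\rho_K$, $a<3b$ and $a\le6$, then $B_0$ is the only global minimiser of $\mathcal E$, up to the order and signs of the neurons.*

For uniform sources the right-hand side of (2) is $44/9$, which allows variance ratios up to $21$. These sources also meet the moment conditions in (c). For Laplace sources the right-hand side is $23/18<2$, so they are almost never separated.

**Gaussian inputs.** Here $a=6$ and $b=2$, and the right-hand side of (2) is exactly $2$. Any anisotropy among the leading variances therefore destabilises the principal components. More is true.

**Theorem 5.** *Let $x$ be Gaussian with $\rho_1>\rho_K$. For almost every initial condition that reaches the PCA error, neither $B^\top B$ nor $B^{-1}\Lambda B^{-\top}$ is diagonal.*

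Thus the limiting decoder columns are not mutually orthogonal, and the hidden units stay correlated. The eigenvector ansatz of Refinetti & Goldt (2022) gives the right exponent, but for these inputs it describes a saddle.

**Relation to Gaussian equivalence and to ICA.** Uniform and Gaussian sources with the same covariance have the same PCA error and the same exponents. Yet for $1<\rho_1/\rho_K\le21$, the representation $B_0$ attracts trajectories in the first case and is unstable in the second.

Autoencoders are known to perform independent component analysis when their weights are constrained (Oja, 1997) or regularised (Hochreiter & Schmidhuber, 1999). Mendes et al. (2026) showed that non-linear autoencoders can detect a direction invisible to PCA. The effect found here needs neither constraint nor regulariser, and occurs in a network whose output converges to that of PCA.

**Limitations.** We do not prove that the unperturbed flow reaches the PCA error almost surely at every input amplitude, and we do not classify all local minima of $\mathcal E$. The results concern gradient flow at fixed $D$. A finite step size adds a drift of its own (Pashakhanloo & Zavatone-Veth, 2026).

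## A Global dynamics on Gaussian inputs

We prove Theorem 1. Symbols introduced in this appendix are local to it.

### A.1 Statics

Put $\omega_k=\Omega^{1/2}w_k$ and $u_k=\omega_k/\sqrt{1+|\omega_k|^2}$, so that $|u_k|<1$. The standard Gaussian integrals (Saad & Solla, 1995) are
$$\mathbb E\,xg(\lambda_k)=\Omega^{1/2}u_k,\qquad \mathbb E\,g(\lambda_k)g(\lambda_l)=\arcsin(u_k\cdot u_l).$$
Write $\arcsin z=\sum_{n\text{ odd}}c_nz^n$, where $c_1=1$ and $c_n\asymp n^{-3/2}$. With $T_n=\sum_kv_k\otimes u_k^{\otimes n}$ and $M=T_1$,
$$L=\tfrac12|\Omega^{1/2}-M|^2+N,\qquad N=\tfrac12\sum_{n\ge3}c_n|T_n|^2 .$$

We regard $T=(T_3,T_5,\dots)$ as an element of the Hilbert space $\mathcal H$ of sequences $T_n\in\mathbb R^D\otimes\operatorname{Sym}^n\mathbb R^D$ with squared norm
$$G=\langle T,T\rangle=\sum_{n\ge3}(n-1)c_n|T_n|^2\ge4N .$$
The function $N$ is weakly continuous on bounded subsets of $\mathcal H$.

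For a symmetric matrix $E$, let $(S_ET)_n$ be the contraction of two symmetric indices of $T_{n+2}$ with $E$. The operator $S_E$ is bounded, and it multiplies the contribution of neuron $k$ by $u_k^\top Eu_k$.

Given numbers $\psi_k$, let $T^\psi$ be $T$ with $v_k$ replaced by $\psi_kv_k$. The variation $\delta v_k=\psi_kv_k$, $\delta w_k=-\psi_k(1+|\omega_k|^2)w_k$ gives $\delta u_k=-\psi_ku_k$, hence $\delta T_n=-(n-1)T_n^\psi$. Therefore
$$\langle T,T^\psi\rangle=\sum_k\psi_k\big(v_k\cdot\dot v_k-(1+|\omega_k|^2)\,w_k\cdot\dot w_k\big). \tag{A.1}$$

### A.2 Separating the saturated neurons

**Lemma A.1.** *Take a sequence of weights with $G$ bounded and $u_k\to\bar u_k$. Split $T=T^\flat+T^\sharp$, where $T^\sharp$ collects the saturating neurons, those with $|\bar u_k|=1$. Along a subsequence, $T^\flat$ converges in $\mathcal H$ and $T^\sharp\to0$ weakly. If $\bar u_k^\top E\bar u_k\ge m$ for all saturating $k$, then*
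$$\langle T,S_ET^\sharp\rangle\ge m\langle T^\sharp,T^\sharp\rangle-o(1).$$

*Proof.* For each of the two groups, form the polynomial $\prod_k(z-|u_k|^2)$. Evaluated at $S_I$, it annihilates that group's part of $T$. The two polynomials have coprime limits. By Bézout's identity, $T^\flat=q(S_I)T$ for polynomials $q$ of bounded degree and coefficients. So both parts are bounded.

Number the neurons of either group $1,\dots,J$, and set
$$T_n^{(i)}=\sum_{l\le J}v_l\otimes\bigotimes_{k\le i}(u_l^{\otimes2}-u_k^{\otimes2})\otimes u_l^{\otimes n}.$$
Then $T^{(J)}=0$ and, up to the order of the factors,
$$T^{(i)}_{n+2}=u_{i+1}^{\otimes2}\otimes T^{(i)}_n+T_n^{(i+1)}.$$
Upward induction on $i$ shows that each $T^{(i)}$ is bounded in the weighted norm.

For the group $\flat$, downward induction gives exponential decay in $n$, uniformly along the sequence. This gives compactness.

For the group $\sharp$, pass to termwise limits. If the limit of $T^{(i+1)}$ vanishes, the limit of $T_n^{(i)}$ has a norm independent of $n$. Since $\sum(n-1)c_n=\infty$, it vanishes too. Hence $T^\sharp\to0$ weakly.

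On symmetric tensors of degree $n$, the commutator of a contraction by a vector with the adjoint of another such contraction has norm $O(1/n)$ (Arveson, 1998). Consecutive weights in $\mathcal H$ have ratio tending to one. So $S_E$ is normal modulo compact operators.

Let $p(z)=\prod_\sharp(z-\bar u_k^\top E\bar u_k)$, so that $p(S_E)T^\sharp\to0$. For each $\delta>0$ there is $C$ such that $\operatorname{Re}z-m+\delta+C|p(z)|^2\ge0$ on a disc containing the spectrum of $S_E$. Thus
$$\operatorname{Re}S_E-m+\delta+Cp(S_E)^*p(S_E)$$
is positive modulo compact operators. Evaluate it on the weakly null sequence $T^\sharp$ and let $\delta\to0$. Finally, $\langle T^\flat,S_ET^\sharp\rangle\to0$. ∎

**Lemma A.2.** *For all weights and every $\delta>0$,*
$$\langle T,S_{\Omega^{-1}}T\rangle\ge\frac{G}{2\rho_1}-CN, \tag{A.2}$$
$$4N\le(|V|+C_\delta)|\nabla L|+\delta G. \tag{A.3}$$

*Proof.* Suppose (A.2) fails for every $C$. Scaling $V$ gives a sequence of violations with $G=1$ and $N\to0$. Along a subsequence, Lemma A.1 gives $T^\flat\to0$ and $\liminf\langle T,S_{\Omega^{-1}}T\rangle\ge1/\rho_1$, a contradiction.

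For (A.3), we claim that there is $R_\delta$ such that, for all weights, some $\psi\in\{0,1\}^K$ supported on $\{k:|w_k|\le R_\delta\}$ satisfies $\langle T,T^\psi\rangle\ge4N-\delta G$. Otherwise, take violations with $G=1$ and radii tending to infinity. Along a subsequence, the non-saturating neurons are admissible. If $\bar T$ is the limit of $T^\flat$, then
$$\langle T,T^\flat\rangle\to G(\bar T)\ge4N(\bar T)=\lim4N,$$
a contradiction. Now apply (A.1). ∎

### A.3 The limit of the loss

Define
$$s(t)=1+|\theta(0)|+\int_0^t|\dot\theta|,\qquad R=1+\max_k|w_k|,\qquad d=G+s|\dot\theta| .$$
Then $|\theta|\le s$, and $s=o(\sqrt t)$ because $\dot\theta\in L^2$.

The choice $\psi_k=u_k^\top\Omega^{-1}u_k=|w_k|^2/(1+|\omega_k|^2)$ in (A.1) gives
$$\frac14\frac{d}{dt}\sum_k|w_k|^4+\langle T,S_{\Omega^{-1}}T\rangle\le Cs\dot s .$$
Insert (A.2), then (A.3) with small $\delta$, and integrate:
$$R^4+\int_0^td\lesssim s^2=o(t). \tag{A.4}$$

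The variations $\delta V=EV$ give $(M-\Omega^{1/2})M^\top=O(d)$. Hence each singular triple $(\sigma,l,r)$ of $M$ satisfies $\sigma(\sigma l-\Omega^{1/2}r)=O(d)$. If $\sigma<\sqrt{\rho_D}/2$, then $\sigma=O(d)$. Otherwise $\sigma l=\Omega^{1/2}r+O(d)$. So
$$M=\Omega^{1/2}\Pi+O(d) \tag{A.5}$$
for an orthogonal projection $\Pi$ of rank at most $K$.

A common rotation of the $\omega_k$ preserves $N$ and $|M|$. These variations show that $\Omega^{1/2}M$ is symmetric up to $O(d)$, so $[\Omega,\Pi]=O(d)$. For small $d$, delete the blocks of $\Pi$ between distinct eigenspaces of $\Omega$ and round the eigenvalues to $0$ or $1$. This lets us assume in (A.5) that $\Pi$ commutes with $\Omega$. If $d$ is not small, $\Pi=0$ will do, since $M$ is bounded.

With $\Pi^\perp=I-\Pi$ and the Frobenius pairing,
$$L=\tfrac12\operatorname{tr}(\Omega\Pi^\perp)+N-\langle\Omega^{1/2}\Pi^\perp,M\rangle+O(d^2). \tag{A.6}$$
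The second and third terms are $O(d)$, and $\liminf d=0$ by (A.4). Since $L$ decreases, this proves (a).

Put $e=L-\ell$. When $t$ is large and $d$ is small, the first term in (A.6) equals $\ell$. In particular $e\lesssim d$ for all large $t$. Also, $\dot v_k=(\Omega^{1/2}-M)u_k+O(\sqrt N)$ implies
$$|\Pi^\perp u_k|\lesssim\sqrt d . \tag{A.7}$$

### A.4 The rates

Suppose first that $s\to\infty$. We claim that
$$4e\le s|\dot\theta|+o(d)\qquad(t\to\infty). \tag{A.8}$$
Since $e\to0$, it suffices to treat sequences of times along which $0<d\to0$, $\Pi$ converges, and Lemma A.1 applies to $T/\sqrt d$. Consider the following variation:

- for non-saturating neurons, $\delta u_k=-\Pi^\perp u_k$ and $\delta v_k=0$;
- for saturating neurons, $\delta\omega_k=-\Pi^\perp\omega_k$ and $\delta v_k=-|\Pi^\perp u_k|^2v_k$.

In the second case $\delta u_k=-\Pi^\perp u_k+|\Pi^\perp u_k|^2u_k$. By (A.7), $|\delta\theta|=o(s)$, so $\delta L=o(d)$.

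Let $\mathcal N\succeq0$ be the sum of the actions of $\Pi^\perp$ on the $n$ symmetric indices. Then
$$\delta M=-M\Pi^\perp,\qquad\delta T_n=-\mathcal NT_n+(n-1)(S_{\Pi^\perp}T^\sharp)_n .$$
Lemma A.1, with $E=-\lim\Pi^\perp$ and $m=0$, gives $\delta N\le o(d)$. Since
$$\delta L=\langle\Omega^{1/2}\Pi^\perp,M\rangle+\delta N+O(d^2),$$
equation (A.6) yields $e\le N+o(d)$. Together with (A.3), this proves (A.8).

Fix $\eta>0$. Let $t_i$ be the time at which $s$ equals $s_i=(1+\eta)^i$, and put $e_i=e(t_i)$ and $\Delta_i=t_{i+1}-t_i$. For large $i$,
$$4e_{i+1}\Delta_i\le\eta(1+\eta)s_i^2,\qquad \eta^2s_i^2\le\Delta_i(e_i-e_{i+1}).$$
The first inequality follows from (A.8) and (A.4), and the second is Cauchy–Schwarz. Hence $e_i\ge(1+\frac{4\eta}{1+\eta})e_{i+1}$. As $\eta$ is arbitrary, $e\le s^{-4+o(1)}$. The second inequality then gives $s\le t^{1/6+o(1)}$.

This last bound is trivial if $s$ is bounded. In both cases $te(t)\le\int_0^te\lesssim s^2$, which proves (b).

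### A.5 Suboptimal plateaus are unstable

By (A.4) there are arbitrarily large times at which
$$d\le t^{-2/3+o(1)},\qquad s\le t^{1/6+o(1)},\qquad R\le t^{1/12+o(1)}.$$
Fix such a time and suppose $\ell>L_{\rm PCA}$.

**Case $\operatorname{rank}\Pi=K$.** There are eigenvectors of $\Omega$ in the range and in the kernel of $\Pi$, with respective eigenvalues $\rho<\rho'$. Let $O$ rotate their plane by $\alpha=t^{-1/4}$. Replace $V$ by $\Omega^{1/2}O\Omega^{-1/2}V$ and $\omega_k$ by $O\omega_k$. The weights move by $O(s\alpha)=o(1)$. By (A.5), the new loss is
$$\ell-\tfrac12(\rho'-\rho)\sin^2\alpha+O(d)<\ell .$$

**Case $\operatorname{rank}\Pi<K$.** Take a unit eigenvector $\gamma\in\ker\Pi$ of $\Omega$, with eigenvalue $\rho$. First remove the $\gamma$-component of each $u_k$, which is $O(\sqrt d)$ by (A.7). This does not increase $G$, and it preserves (A.5) and $L=\ell+O(d)$.

Let $Q_{kl}=u_k\cdot u_l$. Applying functions entrywise, put
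$$F=\arcsin(Q)\succeq Q,\qquad H=(V^\top V)\circ\arcsin'(Q)\succeq V^\top V .$$
The Taylor coefficients of $\arcsin\cdot\arcsin'$ are $O(n^{-1/2})$, so $\operatorname{tr}(HF)=|M|^2+O(G)$.

For a small constant $\kappa>0$, set $H_1=H+\kappa I$ and $F_1=F+\kappa I/(1+\operatorname{tr}H)$. The ordered eigenvalues of $H_1F_1$ dominate those of $V^\top VQ$, which are the $K$ leading squared singular values of $M$. The smallest of these is $O(d^2)$, and the two traces differ by $O(\kappa+d)$. So the smallest eigenvalue $\mu>0$ of $H_1F_1$ is $O(\kappa+d)$. We fix $\kappa$ so that $\mu\le\rho_D/4$ for large $t$.

Choose $p\ne0$ with $H_1p=\mu F_1^{-1}p$. Put $q=\sqrt\mu F_1^{-1}p$, and normalise $p$ so that $p\cdot q=1$. Then $p^\top H_1p=q^\top F_1q=\sqrt\mu$. It follows that $|p|\lesssim1$ and $|q|^2\lesssim1+\operatorname{tr}H\lesssim s^2R$.

Replace $(u_k,v_k)$ by $(u_k\pm\alpha p_k\gamma,\ v_k\pm\alpha q_k\gamma)$, with $\alpha^2=t^{-5/8}$. The matrix $Q$ becomes $Q+\alpha^2pp^\top$. On the relevant range, $\arcsin'=O(R)$ and $\arcsin''=O(R^3)$. The loss averaged over the two signs is therefore
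$$\ell+\alpha^2\big(\tfrac12p^\top Hp+\tfrac12q^\top Fq-\sqrt\rho\big)+O(d+\alpha^4s^2R^3).$$
The bracket is at most $-\sqrt\rho/2$. The error is $o(\alpha^2)$ because $7/12<5/8<2/3$. So one sign gives a loss below $\ell$. In total, the weights have moved by $O(\alpha|q|+\alpha R+\alpha^2R^3)=o(1)$. This proves (c). ∎

## B Reduced equations for the long-time dynamics

We prove Theorem 2, for general inputs and both activations.

### B.1 Networks with a low loss

Write $f=Mx+n$ with $n=\mathcal Pf$. The columns of $M$ lie in the range of $V$. The excess error splits as
$$e:=L-L_{\rm PCA}=e_1+N,\qquad e_1=\tfrac12|(I-M)\Omega^{1/2}|^2-L_{\rm PCA},\qquad N=\tfrac12\|n\|^2 .$$
If $P_V$ is the orthogonal projection onto the range of $V$, then
$$e_1=\tfrac12\operatorname{tr}((P-P_V)\Omega)+\tfrac12|(M-P_V)\Omega^{1/2}|^2 .$$
By the spectral gap, $P$ is the unique minimiser of $e_1$, and it is non-degenerate on the manifold of rank-$K$ matrices. For small $e$ we thus have $|M-P|+|M-P_V|\lesssim\sqrt{e_1}$, and the gradient of $e_1$ on this manifold has norm $\asymp\sqrt{e_1}$.

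Below, error terms that depend on $x$ are bounded up to a fixed power of $1+|x|$.

**Lemma B.1.** *Let $S_j(x)=V\operatorname{diag}(\lambda^{2j})W$. Uniformly over all weights with $e$ small, $|W|^4\lesssim N$, $|VW-P|\lesssim\sqrt e$, $S_1=O(\sqrt N)$, and*
$$f=VWx-\beta S_1x+O(N),\qquad \nabla_xf=VW-3\beta S_1+O(N). \tag{B.1}$$

*Proof.* The $K$ components of $\Gamma^\top f$ are within $O(\sqrt e)$ of those of $y$ in $L^2$. They therefore form a well-conditioned basis of the span of the $g(\lambda_k)$. Hence $\|\mathcal Pg(\lambda_k)\|\lesssim\sqrt N\,\|g(\lambda_k)\|$.

On the other hand,
$$\|\mathcal Pg(w\cdot x)\|\gtrsim\min(|w|^2,1)\,\|g(w\cdot x)\| .$$
This follows by Taylor expansion near $w=0$ and by compactness elsewhere. Indeed, since $x$ has a density, none of $(w\cdot x)^3$, $g(w\cdot x)$ and $\operatorname{sign}(w\cdot x)$ is almost surely linear for $w\ne0$. So $|W|^2\lesssim\sqrt N$.

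We cannot estimate Taylor remainders neuron by neuron, because $V$ may be arbitrarily large. Instead, for $\phi(z)=g(z)/z$ or $\phi=g'$, write
$$\phi(z)=\sum_{j=0}^K\phi_jz^{2j}+z^2\chi(z^2).$$
The function $\chi$ vanishes to order $K$ at zero and has polynomially bounded derivatives. Interpolate it at $\lambda_1^2,\dots,\lambda_K^2$ by a polynomial of degree less than $K$. By Newton's formula, the coefficients are $O(|W|^2)$. With $p=\sum_{j=1}^K\|S_j\|$, this gives
$$V\operatorname{diag}(\phi(\lambda))W=VW+\sum_{j=1}^K\phi_jS_j+O(|W|^2p). \tag{B.2}$$

The homogeneous polynomial $S_jx$ has Jacobian $(2j+1)S_j$. Moreover, $\|\mathcal P\cdot\|$ is a norm on polynomials with terms of degrees $3,5,\dots,2K+1$. Since no $\phi_j$ vanishes, (B.2) gives $p\asymp\sqrt N$ and $VW=M+O(p)$.

So $VW$ has rank $K$ and a bounded pseudoinverse, and $W(VW)^+V=I_K$. Consequently $S_{j+1}=S_1(VW)^+S_j=O(N)$ for $j\ge1$. Inserting this in (B.2) proves (B.1). ∎

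**Lemma B.2.** *Let $\mathfrak g=|V||\nabla_VL|+|W||\nabla_WL|$. There are $\varepsilon_0,C>0$ such that*
$$\sqrt{e_1}\le C(\mathfrak g+N),\qquad4e\le(1+C\sqrt e)\,\mathfrak g\qquad\text{whenever }e\le\varepsilon_0. \tag{B.3}$$

*Proof.* If a variation $\delta f$ takes values in the range of $V$, then
$$\delta L=\langle(M-P_V)x+n,\delta f\rangle_{L^2}. \tag{B.4}$$

For bounded $E$, the variation $\delta V=EV$ changes $L$ by $De_1[EM]+O(N)$. The variation $\delta W=WE$ has $\delta f=MEx+O(\sqrt N)$ by (B.1), so it changes $L$ by $De_1[ME]+O(N+\sqrt{Ne_1})$. The matrices $EM$ and $ME$ span the tangent space at $M$, with uniformly bounded coefficients. This gives the first inequality.

The variation $(\delta V,\delta W)=(V,-W)$ has
$$\delta f=f-(\nabla_xf)x=2\beta S_1x+O(N),$$
so $\mathcal P\delta f=-2n+O(N)$. By (B.4), $4N\le\mathfrak g+C(N^{3/2}+\sqrt{Ne_1})$. Add $4e_1$ and use the first inequality to get $4e\le\mathfrak g+C\sqrt e(\mathfrak g+e)$. This implies the second. ∎

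### B.2 The weights stay well conditioned

Let $r=|\theta|$, so that $\mathfrak g\le r|\dot\theta|$. Since $-\dot e=|\dot\theta|^2$ and $\dot r\le|\dot\theta|$, (B.3) shows that
$$e\,r^4\exp(2C\sqrt e)\quad\text{is non-increasing.} \tag{B.5}$$
This plays the role of the normalised margin in Lyu & Li (2020).

Now $|W|^4\lesssim N\le e\lesssim r^{-4}$, while $r|W|\gtrsim1$. Hence $e\asymp r^{-4}$ and $|W|\asymp r^{-1}$. Also $-\dot e\gtrsim e^2/r^2\gtrsim e^{5/2}$, so $e\to0$ and $r\to\infty$.

Put $A=\Gamma^\top V$. From $VW=P+O(r^{-2})$ and $V=VW(VW)^+V$, we see that $A/r$ eventually stays in a compact set of invertible matrices, and that
$$V=\Gamma A+O(r^{-1}),\quad W=A^{-1}\Gamma^\top+O(r^{-3}),\quad n=-\beta\,\Gamma\,\mathcal PA(A^{-1}y)^3+O(r^{-4}). \tag{B.6}$$

### B.3 The equation for the basis

For a bounded $K\times K$ matrix $E$, the variation $(\delta V,\delta W)=(VE,-EW)$ has
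$$\delta f=-\beta\big(VE\lambda^3-3V(\lambda^2\circ E\lambda)\big)+O(r^{-4}).$$
By (B.4) and (B.6),
$$\delta L=\langle\nabla U(A),AE\rangle+O(r^{-6}+r^{-2}\sqrt{e_1}).$$
The flow also gives $\delta L=-\langle\dot A,AE\rangle+O(|\dot\theta|/r)$. Using the first inequality in (B.3),
$$\dot A=-\nabla U(A)+O(r^{-7}+r^{-2}|\dot\theta|). \tag{B.7}$$

By homogeneity,
$$\frac d{dt}|A|^6=24|A|^4U(A)+O(r^{-2}+r^3|\dot\theta|),$$
and $|A|^4U(A)\asymp1$. From $|\dot\theta|\gtrsim e/r$ we get $r^3|\dot\theta|\lesssim-\dot e/e^2$, whose integral is $O(r^4)$. Therefore $r\asymp t^{1/6}$ and $e\asymp t^{-2/3}$.

Set $B=t^{-1/6}A$ and $\tau=\log t$, and let primes denote derivatives in $\tau$. Equation (B.7) becomes
$$B'=-\nabla\mathcal E(B)+\xi,\qquad|\xi|\lesssim t^{-1/3}+t^{1/2}|\dot\theta|,\qquad\int_\tau^\infty|\xi|^2\lesssim\exp(-2\tau/3).$$

We conclude by the Łojasiewicz argument for perturbed flows (cf. Huang & Takáč, 2001). Let $\zeta=\exp(-\tau/2)$ and $\Psi=\mathcal E(B)+\int_\tau^\infty|\xi|^2+\zeta$. Then
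$$-\Psi'\ge\tfrac12\big(|\nabla\mathcal E|^2+|\xi|^2+\zeta\big),$$
so $\Psi$ and $\mathcal E(B)$ have a common limit $\mathcal E_\infty$. Since $\mathcal E$ is analytic near a compact set containing the trajectory, $|\mathcal E-\mathcal E_\infty|^\gamma\lesssim|\nabla\mathcal E|$ for large $\tau$ and some $\gamma\in[\frac12,1)$. Thus $(\Psi-\mathcal E_\infty)^\gamma\lesssim|\nabla\mathcal E|+\sqrt\zeta$, and
$$-\big((\Psi-\mathcal E_\infty)^{1-\gamma}\big)'\gtrsim|\nabla\mathcal E|+|\xi|\ge|B'| .$$
So $B$ converges to a critical point, and (B.6) gives the limits of $V$ and $W$.

By (B.5), $t^{2/3}e$ converges, and by (B.6), $t^{2/3}N\to U(B)$. There are arbitrarily large times with $|\dot\theta|^2\lesssim t^{-5/3}$. At these times $e_1\lesssim t^{-4/3}$ by (B.3), so the two limits agree. Stationarity of $\mathcal E$ under scaling gives $U(B)=|B|^2/24=\mathcal E(B)/3$.

### B.4 Inputs of small amplitude

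Up to a change of time, training on $\nu x$ is gradient flow on $L_\nu(V,W)=L(V/\nu,\nu W)$. As $\nu\to0$, this function converges locally in $C^2$ to the loss of the linear autoencoder.

For a two-layer linear network with invertible input covariance, gradient flow converges to a global minimiser from almost every initial condition (Bah et al., 2022). From such an initial condition, $L_\nu$ falls below $L_{\rm PCA}+\varepsilon_0$ in finite time if $\nu$ is small.

The quantity $\mathfrak g$ is invariant under the rescaling, so (B.3) holds for $L_\nu$ with the same constants. Since $|\theta|^2\lesssim1+t$, we get $-\dot e\gtrsim e^2/(1+t)$, and so $e\to0$. ∎

## C Stability of the selected basis

### C.1 Proof of Theorem 3(a)

Put $\Phi(A)=|A|^4U(A)$. Then $\min_{c>0}\mathcal E(cA)=3(\Phi(A)/576)^{1/3}$, attained at a unique $c$ that is continuous in $A$. So a strict local minimum $B_*$ of $\mathcal E$ gives a strict local minimum of $\Phi$ on the unit sphere.

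Start at $V=c\,\Gamma B_*$ with $c$ large, and choose a small $W$ with $M=P$. This is possible because $w\mapsto\Omega^{-1}\mathbb E\,xg(w\cdot x)$ has derivative $I$ at zero. Then $e=o(1)$ and $er^4=\Phi(B_*)+o(1)$ as $c\to\infty$. The same holds on a small neighbourhood of this initial condition.

By (B.5), $er^4\le\Phi(B_*)+o(1)$ at all times. So (B.6) holds with constants independent of $c$, and
$$\Phi(A)=Nr^4+o(1)\le\Phi(B_*)+o(1)$$
uniformly in time. By continuity, $A/|A|$ never leaves a small neighbourhood of $B_*/|B_*|$.

By the Łojasiewicz inequality, all critical points near $B_*$ have the value $\mathcal E(B_*)$. Since the minimum is strict, $B_*$ is the only one, and it is selected. ∎

### C.2 Proof of Theorem 3(b)

Let $\epsilon=t^{-1/6}$, $\bar V=\epsilon V$ and $\bar W=W/\epsilon$. Write $\bar V=(\Gamma+\Gamma_\perp Y)B$, where $\Gamma_\perp$ holds the remaining eigenvectors and $\Lambda_\perp$ their eigenvalues. The loss is a smooth function $\mathcal L(\bar V,\bar W,\epsilon)$, including at $\epsilon=0$, and
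$$\bar V'=-\bar V/6-\epsilon^{-4}\nabla_{\bar V}\mathcal L,\qquad \bar W'=\bar W/6-\epsilon^{-8}\nabla_{\bar W}\mathcal L .$$

At $\epsilon=0$, the function $\mathcal L(\bar V,\cdot,0)$ has the non-degenerate minimiser $\bar V^+$. By the implicit function theorem, this extends to a smooth local minimiser $W^*(\bar V,\epsilon)=\bar V^++O(\epsilon^2)$. Put $Z=\bar W-W^*$.

In the splitting of Appendix B.1, $N$ is $\epsilon^4$ times a smooth function. Also $M=\bar V\widetilde W$, where $\bar W\mapsto\widetilde W=\bar W+O(\epsilon^2)$ is a smooth change of variables. It follows that
$$\mathcal L(\bar V,W^*,\epsilon)=h(Y)+\epsilon^4\widehat U(B,Y,\epsilon),\qquad\widehat U(B,0,0)=U(B).$$
Here $h(Y)=L_{\rm PCA}+\frac12\langle Y,\mathcal KY\rangle+O(Y^3)$, and $\mathcal KY=Y\Lambda-\Lambda_\perp Y$ is a positive definite operator.

The chain rule now gives
$$\begin{aligned}
B'&=-\nabla\mathcal E(B)+O(\epsilon,Y)+\epsilon^{-4}O(Y^2,Z),\\
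\epsilon^4Y'&=-(\mathcal KY)(BB^\top)^{-1}+O(Y^2,Z,\epsilon^4),\\
\epsilon^8Z'&=-B^\top BZ\Omega+O(YZ,Z^2,\epsilon Z,\epsilon^4Y,\epsilon^8).
\end{aligned}$$
Each $O(\cdot)$ is a sum of monomials of the listed types with smooth coefficients. The last two linear parts are strictly dissipative for the norms $|Y|_{\mathcal K}=\langle Y,\mathcal KY\rangle^{1/2}$ and $|Z|$.

On a trajectory that selects a basis, (B.6) gives $Y,Z=O(\epsilon^2)$. The third equation then gives $Z=O(\epsilon^6)$, and the second gives $Y=O(\epsilon^4)$. So $\hat Y=Y/\epsilon^3$ and $\hat Z=Z/\epsilon^5$ tend to zero. In these variables,
$$B'=-\nabla\mathcal E(B)+\epsilon R_0,\quad \epsilon^4\hat Y'=-(\mathcal K\hat Y)(BB^\top)^{-1}+\epsilon R_1,\quad \epsilon^8\hat Z'=-B^\top B\hat Z\Omega+\epsilon R_2,$$
with $R_i$ smooth in $(B,\hat Y,\hat Z,\epsilon)$.

Let $B_*$ be a critical point whose Hessian has negative eigenvalues, all of them at most $-2\gamma<0$. Take two solutions that stay in a small ball around $(B_*,0,0)$ for $\tau\ge\tau_0$, with $\tau_0$ large. Split the difference of their $B$-components as $\delta_++\delta_-$, with $\delta_+$ in the negative spectral subspace and $\delta_-$ orthogonal to it. Consider the cone
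$$|\delta_+|\ge\max\big(|\delta_-|,\,|\delta\hat Y|_{\mathcal K},\,|\delta\hat Z|\big).$$

Inside the cone, $|\delta_+|'\ge\gamma|\delta_+|$. On the face $|\delta_-|=|\delta_+|$, we have $|\delta_-|'\le\frac\gamma2|\delta_+|$. On each of the other two faces, the corresponding norm decreases. So the cone is invariant, and a non-zero difference in it grows exponentially. This is impossible within the ball.

The states at time $\tau_0$ of such solutions therefore lie on a Lipschitz graph of positive codimension, which is a null set. Countably many balls and integer times $\tau_0$ cover all the trajectories in question. The flow maps are local diffeomorphisms, so the corresponding initial conditions also form a null set. ∎

## D Analytical formulae for the selection energy

### D.1 Proof of Theorem 4

By independence, $\mathcal P$ acts on functions of $s$ by removing their linear part in $s$. For distinct $i,j,l$, it maps the cubic monomials to
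$$s_i^3-(\mathbb Es_1^4)s_i,\qquad(s_i^2-1)s_j,\qquad s_is_js_l . \tag{D.1}$$
These functions are mutually orthogonal, with squared norms $a$, $b$ and $1$.

The energy is invariant under signed permutations of the columns of $B$ and under sign changes of its rows. At $B=\Lambda^{1/2}\operatorname{diag}(c_i)$ it equals
$$\sum_i\rho_i\Big(\frac{\beta^2a}{2c_i^4}+\frac{c_i^2}{12}\Big).$$
This function is critical only at $|c_i|=c:=(12\beta^2a)^{1/6}$, where it has a non-degenerate minimum. So a separating trajectory selects $B_0$, up to the order and signs of the neurons.

Write $B=B_0(I+X)$. Invariance under conjugation of $X$ by diagonal sign matrices shows that $B_0$ is critical. It also shows that the Hessian splits into the diagonal entries of $X$ and one block for each pair $(X_{ij},X_{ji})=(p,q)$.

For such a pair, the $i$th component of $(I+X)((I+X)^{-1}s)^3$ is
$$(1-pq)^{-3}\big[(s_i-ps_j)^3+p(s_j-qs_i)^3\big].$$
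By (D.1), its projection has squared norm $a+6apq+(9b+a)p^2$ to second order. Adding the $j$th component and the term $|B|^2/12$, the second-order change of $\mathcal E$ is
$$\frac{c^2}{8a}\Big[(3b+a)(\rho_ip^2+\rho_jq^2)+2a(\rho_i+\rho_j)pq\Big]. \tag{D.2}$$
This form is positive definite if $\sqrt{\rho_i/\rho_j}+\sqrt{\rho_j/\rho_i}<1+3b/a$, and indefinite under the opposite strict inequality. The least stable pair is $(1,K)$. Theorem 3 gives (a) and (b).

For (c), write $B=\sqrt{\rho_1}A$. Let $A_k$ be the columns of $A$ and $z_k$ the rows of $A^{-1}$. Put $\mathcal T=\sum_kA_k\otimes z_k^{\otimes3}$ and $Q=(A^\top A)^{-1}$.

By (D.1), $\|\mathcal PA(A^{-1}s)^3\|^2$ is a weighted sum of the squared entries of $\mathcal T$. The weight is $a$, $3b$ or $6$ according to whether the last three indices take one, two or three distinct values. So the sum is at least $a|\mathcal T|^2$.

Fiedler's inequality (1961) states that $Q^{-1}\circ Q\succeq I$ for positive definite $Q$. Hence
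$$|\mathcal T|^2=\langle Q^{-1}\circ Q,\,Q\circ Q\rangle\ge\sum_kQ_{kk}^2,\qquad |A|^2=\operatorname{tr}Q^{-1}\ge\sum_kQ_{kk}^{-1}.$$
The second inequality is strict unless $Q$ is diagonal. Therefore
$$\mathcal E(B)\ge\rho_1\sum_k\Big(\frac{\beta^2a}2Q_{kk}^2+\frac1{12Q_{kk}}\Big)\ge\mathcal E(B_0).$$

Equality forces $Q=c^{-2}I$. Since $a<3b$, it also forces $\sum_kA_kz_{kj}^2z_{kl}=0$ for $j\ne l$. The $A_k$ are linearly independent, so each $z_k$ has a single non-zero entry. ∎

### D.2 Proof of Theorem 5

Put $T=B^\top B$ and $Q=B^{-1}\Lambda B^{-\top}$. For Gaussian inputs, $U=3\beta^2\langle T,Q^{\circ3}\rangle$. The variation $\delta B=BX$ gives $\delta T=X^\top T+TX$ and $\delta Q=-XQ-QX^\top$. So critical points satisfy
$$T(Q^{\circ3}+\mu I)=3(T\circ Q^{\circ2})Q,\qquad\mu=\frac1{36\beta^2}. \tag{D.3}$$

If $Q$ is diagonal, (D.3) shows that $T$ is diagonal.

If $T$ is diagonal, (D.3) gives $Q_{kl}^3=3Q_{kk}^2Q_{kl}$ for $k\ne l$. A non-zero $Q_{kl}$ would then satisfy $Q_{kl}^2=3Q_{kk}Q_{ll}$, which contradicts $Q\succ0$. So $Q$ is diagonal.

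When both are diagonal, (D.3) gives $Q_{kk}^3=\mu/2$ for all $k$. Then $BB^\top$ is a multiple of $\Lambda$, and the columns of $B$ are orthogonal eigenvectors of $\Lambda$. Thus $B=B_0$, up to a signed permutation of the neurons and rotations within the eigenspaces of $\Lambda$. All of these preserve $\mathcal E$.

With $a=6$, $b=2$ and $\rho_1>\rho_K$, the form (D.2) is indefinite for the pair $(1,K)$. Theorem 3(b) completes the proof. ∎
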